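\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\begin{document}
\title{How Much Damping Can Generative Adversarial Imitation Learning Tolerate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative adversarial imitation learning (GAIL) trains a policy against a reward that is itself trained to separate the policy from an expert. When the policy step is a natural policy gradient (NPG), the Fisher matrix is damped by adding $\lambda I$, and Guan, Xu and Liang (2020) bound the resulting error by $\mathcal O(\lambda)$. We determine the actual error for tabular softmax policies with exact evaluations. With $n$ actions, an objective that is $\mu$-strongly concave in the reward parameter, and small stepsizes that sum to $S$, the worst-case error is
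\[
\Theta\Big(\frac{\log n}{S}+\min\Big\{\rho,\frac{\rho^2}{\mu}\Big\}\Big),\qquad \rho=\frac{\log n}{\log(1/\lambda)},
\]
for all small $\lambda$ and $\log n\le S\le\lambda(n\lambda)^{1-n}$. The lower bound uses one state, one reward parameter and uniform initialization. The upper bound allows general finite MDPs and nonlinear rewards. Hence the $\mathcal O(\lambda)$ bound fails for softmax policies, and no fixed damping, however small, preserves the rate $1/S$. For fixed small $\lambda$, the long-run worst-case rate on one-state problems is $\tilde\Theta(S^{-1/(n-1)})$.
\end{abstract}

\section{Introduction}

Imitation learning seeks a policy that behaves like an expert when no reward function is given. Generative adversarial imitation learning (GAIL) \citep{ho} poses this task as a min-max problem between a policy and a reward. \citet{guan} asked whether policy gradient methods that converge globally for a fixed reward still do so when they alternate with reward updates. Assuming strong concavity in the reward parameter, they gave rates for four such methods.

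Only one of the four, NPG-GAIL, covers general policy parameterizations. It preconditions the policy gradient by $(\mathsf F+\lambda I)^{-1}$, where $\mathsf F$ is the Fisher matrix. Damping of this kind is standard in natural gradient methods \citep{martens}. With the sampling and approximation errors removed, the proof of their Theorem 5 bounds the average error over $T$ iterations by
\begin{equation}\label{eq:claim}
C\Big(\frac{1}{\lambda^2\sqrt T}+\lambda\Big),\qquad 0<\lambda\le 1,
\end{equation}
where $C$ depends only on the policy class, the discount factor and the reward bound. This suggests that damping of order $\epsilon$ is harmless at accuracy $\epsilon$, and that what remains is to improve the exponents in the first term.

We examine how far such a guarantee can be taken for the simplest admissible class, tabular softmax policies, through three questions.
\begin{itemize}
\item How large is the error caused by damping, and how does it depend on strong concavity?
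\item How fast does the algorithm converge before this error takes over?
\item How long does this error last?
\end{itemize}

\subsection{Main Contributions}

\begin{table}[t]
\centering
\caption{Worst-case error of NPG-GAIL with exact evaluations. Here $n$ is the number of actions, $S$ is the sum of the stepsizes, $\rho=\log n/\log(1/\lambda)$, and $\tilde\Theta$ hides logarithmic factors.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}\hline
Regime & Error & Source\\\hline
$\lambda=0$, $S\ge\log n$ & $\Theta(\log n/S)$ & Theorem \ref{thm:upper}, Appendix \ref{app:cor}\\\hline
small $\lambda$, $\log n\le S\le\lambda(n\lambda)^{1-n}$ & $\Theta(\log n/S+\min\{\rho,\rho^2/\mu\})$ & Corollary \ref{cor}\\\hline
fixed small $\lambda$, one state, $S\to\infty$ & $\tilde\Theta(S^{-1/(n-1)})$ & Theorems \ref{thm:lower} and \ref{thm:long}\\\hline
\end{tabular}
\end{table}

Table \ref{tab} summarizes the answers. Our main result is a lower bound: on a one-state instance with a quadratic regularizer, the error stays of order $\rho^2$ while the stepsizes sum to at most $\lambda(n\lambda)^{1-n}$. This contradicts \eqref{eq:claim} already for five actions. We then prove an upper bound for general MDPs that matches in $n$, $\lambda$, $\mu$ and $S$ simultaneously. Finally, we find the exact exponent of the long-run rate on one-state problems.

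Technically, both bounds concern the probabilities of the actions that an optimal policy uses. A moving reward can penalize such an action for a long time at little cost in the objective. We show that strong concavity limits the decay of its probability to $e^{-\mathcal O(\sqrt S)}$, and that this decay can occur. The probability therefore reaches $\lambda$ when $S\approx\log^2(1/\lambda)$. From then on damping nearly freezes its logit, and the error stalls at the level it had reached.

\subsection{Related Work}

\textbf{Theory for GAIL and general utilities:} Global convergence of GAIL was studied by \citet{cai} for linear quadratic regulators and by \citet{guan} for general MDPs. Later work gives regret bounds for mirror descent \citep{shani} and fast rates when both players are regularized \citep{zhou}. GAIL is a convex problem in the visitation distribution, and \citet{zhang} used such hidden convexity to obtain an $\mathcal O(1/T)$ rate for policy gradient, with constants that depend on the parameterization and on state coverage; see also \citet{barakat}. To our knowledge, no lower bound on the effect of Fisher damping was known for these problems.

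\textbf{NPG and damping:} For a fixed reward, undamped softmax NPG converges at a dimension-free rate $\mathcal O(1/T)$ \citep{agarwal}. Our upper bound builds on their idea of charging the normalization terms of the update to a telescoping value improvement. Analyses for general classes often assume that the Fisher matrix is uniformly positive definite \citep{liu}. The term $\lambda$ in \eqref{eq:claim} comes from Lemma 6 of \citet{xu}, whose proof uses a uniform lower bound on the nonzero Fisher eigenvalues. That condition is not among the assumptions of \citet{guan}, and softmax policies violate it. Our results do not concern classes that satisfy it.

\textbf{Lower bounds for softmax policy gradient:} The closest lower bounds are for the unpreconditioned method. \citet{mei} show slow escape from a poor initialization. \citet{li} use uniform initialization and a long chain of states, in which an action is suppressed before it becomes the best one. We borrow this idea of early suppression. Here it is carried out by the discriminator in a single state, and it works however close the method is to exact NPG. We also use the conservation of the sum of the logits, which \citet{agarwal} used for softmax policy gradient.

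\section{Problem Formulation and Preliminaries}

\subsection{Markov Decision Process}
Consider an MDP with a finite state space $\mathcal S$, $n\ge3$ actions, transition kernel $\mathsf P$, discount factor $\gamma\in(0,1)$ and initial distribution $\zeta$. Let $H=1/(1-\gamma)$ and $\zeta_{\min}=\min_s\zeta(s)$. A policy $\pi$ started from a distribution $\xi$ has visitation distribution $\nu_{\pi,\xi}(s,a)=(1-\gamma)\sum_{h\ge0}\gamma^h\mathbb P(s_h=s,a_h=a)$, with state marginal $d_{\pi,\xi}$. Its value under a reward $r$ is $V_\xi(\pi,r)=H\ip{\nu_{\pi,\xi}}{r}$. We omit $\xi$ when $\xi=\zeta$, and write $V_s$ when $\xi$ is concentrated at $s$. The Q-function and the advantage function are $Q^\pi_r$ and $A^\pi_r$. The performance difference lemma \citep{kakade} states that
\begin{equation}\label{eq:pdl}
V_\xi(\pi',r)-V_\xi(\pi,r)=H\ip{\nu_{\pi',\xi}}{A^\pi_r}.
\end{equation}

\subsection{GAIL and the NPG-GAIL Algorithm}
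Let $\pi_E$ be the expert policy, let the reward $r_\alpha$ have its parameter in a compact convex set $\Lambda\subset\mathbb R^q$, and let $\psi$ be a continuous regularizer. GAIL minimizes
\[
g(\pi)=\max_{\alpha\in\Lambda}F(\pi,\alpha),\qquad F(\pi,\alpha)=V(\pi_E,r_\alpha)-V(\pi,r_\alpha)-\psi(\alpha).
\]
We call the maximizer $\alpha_{op}(\pi)$ the best response to $\pi$. Fix a minimizer $\pi^*$ of $g$ over all policies, and let $r^*=r_{\alpha_{op}(\pi^*)}$.

The learner uses softmax policies $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$, over which the infimum of $g$ is $g(\pi^*)$. This class satisfies Assumption 5 of \citet{guan} and has zero approximation error. Its Fisher matrix is $\mathsf F(\theta)=\E_{\nu_{\pi_\theta}}[\nabla\log\pi_\theta\nabla\log\pi_\theta^\top]$. Write
\[
\pi_t=\pi_{\theta_t},\qquad r_t=r_{\alpha_{op}(\pi_t)},\qquad Q_t=Q^{\pi_t}_{r_t},\qquad A_t=A^{\pi_t}_{r_t}.
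\]
Starting from $\theta_0=0$, NPG-GAIL with stepsizes $\eta_t>0$ performs
\begin{equation}\label{eq:alg}
\theta_{t+1}=\theta_t+\eta_tw_t,\qquad w_t=(\mathsf F(\theta_t)+\lambda I)^{-1}\,\E_{\nu_{\pi_t}}\big[A_t(s,a)\nabla\log\pi_{\theta_t}(a|s)\big].
\end{equation}
This is the algorithm of \citet{guan} with both inner loops solved exactly, and with the ascent sign used in their proof. For $\lambda=0$ we take $w_t=A_t$, which gives their unregularized TRPO-GAIL with exact evaluations. The error and the cumulative stepsize are
\[
\Delta_t=g(\pi_t)-g(\pi^*),\qquad S_t=\textstyle\sum_{i<t}\eta_i.
\]

\subsection{Technical Preliminaries}
The upper bounds need only the following two assumptions.
\begin{assumption}\label{a1}
For every policy $\pi$, the function $F(\pi,\cdot)$ is $\mu$-strongly concave on $\Lambda$.
\end{assumption}
\begin{assumption}\label{a2}
For all $\alpha,\alpha'\in\Lambda$, we have $\norm{r_\alpha}_\infty\le R$ and $\norm{r_\alpha-r_{\alpha'}}_\infty\le C_r\norm{\alpha-\alpha'}_2$.
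\end{assumption}
We use the constants
\[
\ell=\frac{H^2C_r^2}{\mu},\qquad \bar\eta=\frac1{8H(\ell+R)},\qquad D=H(2\log n+3).
\]
The first proposition records standard consequences of strong concavity.

\begin{proposition}\label{p1}
Suppose Assumptions \ref{a1} and \ref{a2} hold. If $\pi,\pi'$ have best responses $\alpha,\alpha'$, then
\begin{gather}
\tfrac\mu2\norm{\alpha'-\alpha}_2^2\le g(\pi')-g(\pi)+V(\pi',r_\alpha)-V(\pi,r_\alpha)\le\tfrac\ell2\norm{\nu_{\pi'}-\nu_\pi}_1^2,\label{eq:smooth}\\
0\le V(\pi^*,r^*)-V(\pi,r^*)\le g(\pi)-g(\pi^*)\le V(\pi^*,r_\alpha)-V(\pi,r_\alpha),\label{eq:sand}\\
H^2\norm{r_\alpha-r^*}_\infty^2\le2\ell\,(g(\pi)-g(\pi^*)).\label{eq:self}
\end{gather}
\end{proposition}

The second proposition solves the damped system state by state.

\begin{proposition}\label{p2}
Let $\lambda>0$, fix $t$ and $s$, and let $p,p',Q,A,w$ be the restrictions of $\pi_t,\pi_{t+1},Q_t,A_t,w_t$ to $s$. Put $\lambda_s=\lambda/d_{\pi_t}(s)$, $\kappa_a=p_a/(p_a+\lambda_s)$ and $\bar Q=\sum_a\kappa_aQ_a/\sum_a\kappa_a$. Then
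\begin{gather}
w_a=\kappa_a(Q_a-\bar Q),\qquad \textstyle\sum_aw_a=0,\label{eq:w}\\
w_a-\ip pw+\lambda_sw_a/p_a=A_a,\label{eq:wA}\\
\ip{p'-p}{Q}=\frac{\KL(p'\|p)+\KL(p\|p')}{\eta_t}+\lambda_s\frac{\sum_a(e^{\eta_tw_a}-1)w_a}{\ip p{e^{\eta_tw}}}.\label{eq:imp}
\end{gather}
Each of $|w_a|$, $|w_a-w_{a'}|$ and $\lambda_s|w_a|/p_a$ is at most $\mathrm{sp}(Q):=\max_aQ_a-\min_aQ_a$. Equations \eqref{eq:wA} and \eqref{eq:imp} also hold for $\lambda=0$.
\end{proposition}

\section{The Price of Damping in NPG-GAIL}
Throughout this section, let
\[
\rho=\frac{\log n}{\log(1/\lambda)},\qquad \Phi=\min\{\rho,\ \rho^2/\mu\}.
\]
Numerical constants are not optimized.

\subsection{Lower Bound}

The hard instance has one state. The expert plays action $1$ most of the time, plays action $2$ with probability of order $\rho$, and never plays the other $n-2$ actions, which we call decoys. The decoys carry a small fixed cost and share a small part of the feature of action $2$. While the learner still plays the decoys, the discriminator sees too much of this feature and penalizes action $2$, until its probability falls below $\lambda$. Later the discriminator rewards action $2$, but its logit can hardly move. Meanwhile the falling logits of the decoys push the logit of action $1$ up, because the sum of the logits is conserved, so action $2$ becomes even rarer.

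\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\gamma\in(0,1)$, $\mu\in(0,1]$, $0<\lambda\le\min\{10^{-11},1/(2n)\}$ and $0<\epsilon\le c\Phi$. There is a one-state instance that satisfies Assumptions \ref{a1} and \ref{a2} with $R=C_r=1$, and on which, for all stepsizes $\eta_t\le1/2$,
\[
\Delta_t\ge\epsilon\qquad\text{whenever}\qquad S_t\le\lambda\Big(\frac{c\Phi}{n\lambda\epsilon}\Big)^{n-1}.
\]
Its reward is affine in a scalar parameter, its regularizer is quadratic, and its expert minimizes $g$.
\end{theorem}

Taking $\epsilon=c\Phi$, every iterate has error at least $c\Phi$ while $S_t\le\lambda(n\lambda)^{1-n}$. For example, if $\lambda=n^{-2}$ and $n$ is large, the error stays above an absolute constant for $n^{n-3}$ iterations. The instance depends on $\lambda$ but not on the stepsizes, which may be chosen adaptively.

Theorem \ref{thm:lower} disproves \eqref{eq:claim}. Take $n=5$, $\gamma=1/2$, $\mu=1$, $\epsilon=c\Phi$, $T=\lfloor5^{-8}\lambda^{-6}\rfloor$, and the stepsize $(1-\gamma)/\sqrt T$ of \citet{guan}. Their Assumptions 1--5 hold with constants independent of $\lambda$, and $S_T\le\lambda(5\lambda)^{-4}$. As $\lambda\to0$, the bound \eqref{eq:claim} is $\mathcal O(\lambda)$, whereas all $T$ iterates have error $\Omega(1/\log^2(1/\lambda))$. The same conclusion holds in expectation for the sampled algorithm with sufficiently accurate inner loops. Indeed, \eqref{eq:alg} is continuous in the policy and reward parameters, so for fixed $T$ the sampled iterates converge in probability to the exact ones as the inner-loop errors vanish.

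\subsection{Matching Upper Bound}

The next theorem shows that many states and nonlinear rewards cannot make the error larger in order. Let $\Psi(S)=2D+\min\{\sqrt{8\ell DS},\,4HRS\}$.

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $\eta_t\le\bar\eta$. Then $\Delta_t$ is nonincreasing, and the following hold for all $T\ge1$.
\begin{itemize}
\item[(a)] If $0<\lambda<\zeta_{\min}/H$ and $L=\log(\zeta_{\min}/(H\lambda))$, then
\[
\Delta_T\le\frac D{S_T}+\min\Big\{\frac{32HRD}{L},\ \frac{256(\ell+HR)D^2}{L^2}\Big\}.
\]
\item[(b)] If $\lambda=0$, then $\Delta_T\le D/S_T$ for every $\zeta$. The same bound holds if each step $t$ uses its own damping $0<\lambda_t\le\zeta_{\min}e^{-\Psi(S_t)}/(2H^2R(1+S_{t+1})^2)$.
\end{itemize}
\end{theorem}

The state space enters part (a) only through a logarithm. Part (b) gives exact TRPO-GAIL a last-iterate rate $\mathcal O(1/T)$ without entropy regularization, and shows that damping that decays like $e^{-C\sqrt t}$ retains this rate. Together, the two theorems determine the worst case.

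\begin{corollary}\label{cor}
Let $\gamma=1/2$, $R=C_r=1$, $\mu\in(0,1]$, $0<\lambda\le\min\{10^{-11},1/(2n)\}$, and fix stepsizes $\eta_t\le\mu/80$. If $\log n\le S_T\le\lambda(n\lambda)^{1-n}$, then
\[
\sup\Delta_T=\Theta\Big(\frac{\log n}{S_T}+\Phi\Big)
\]
with absolute constants. The supremum is over all instances with $n$ actions that satisfy Assumptions \ref{a1} and \ref{a2} and $\zeta_{\min}\ge2\sqrt\lambda$.
\end{corollary}

For a small target accuracy $\epsilon\le\mu$, the critical damping is therefore $\lambda=n^{-\Theta(1/\sqrt{\mu\epsilon})}$. Below it, NPG-GAIL reaches error $\epsilon$ as fast as the undamped method does in the worst case. Above it, the plateau of Theorem \ref{thm:lower} can occur. The logarithmic dependence is caused by the moving reward: if $C_r=0$, then $\Psi$ is constant, and \eqref{eq:master} below gives a damping error proportional to $\lambda$.

\subsection{Length of the Plateau}

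It remains to ask whether the waiting time in Theorem \ref{thm:lower} is the longest possible.

\begin{theorem}\label{thm:long}
Suppose Assumptions \ref{a1} and \ref{a2} hold, $|\mathcal S|=1$, $0<\lambda\le1$ and $\eta_t\le\bar\eta$. If $\Delta_T\ge\epsilon$ for some $\epsilon\in(0,1/2]$, then
\[
S_T\le\Big(\frac{C_1\log(1/\epsilon)}{\lambda^2\epsilon}\Big)^n\qquad\text{and}\qquad S_T\le\frac{C_2\log^{C_2}(e/\epsilon)}{\epsilon^{n-1}},
\]
where $C_1$ depends only on $(\gamma,R)$ and $C_2$ depends only on $(n,\lambda,\gamma,R,\ell)$.
\end{theorem}

The second bound shows that the exponent $n-1$ of $1/\epsilon$ in Theorem \ref{thm:lower} is exact. The three theorems also show that the worst-case running time on one-state problems is not monotone in $\lambda$. Fix $n$, $\mu$ and a constant stepsize, and let $\epsilon\to0$. The time is $\tilde\Theta(\epsilon^{-(n-1)})$ for a small constant $\lambda$. It rises to $\exp(\Theta(1/\sqrt\epsilon))$ at $\lambda=\exp(-c'/\sqrt\epsilon)$ for small $c'$, and it falls to $\Theta(1/\epsilon)$ once $c'$ is large.

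\section{Conclusion}
Fisher damping costs NPG-GAIL an error of order $(\log n/\log(1/\lambda))^2$ for fixed $\mu$, and this error can last for a number of iterations exponential in the number of actions. Strong concavity is responsible for the square and gives no more than that. Our bounds assume exact evaluations and bounded stepsizes. We have not determined the sharp dependence on the horizon, or the length of the plateau in MDPs with several states.

\begin{thebibliography}{99}
\bibitem[Agarwal et al.(2021)]{agarwal} Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 22.
\bibitem[Barakat et al.(2025)]{barakat} Barakat, A., Chakraborty, S., Yu, P., Tokekar, P., and Bedi, A. S. (2025). On the global optimality of policy gradient methods in general utility reinforcement learning. \emph{NeurIPS}.
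\bibitem[Cai et al.(2019)]{cai} Cai, Q., Hong, M., Chen, Y., and Wang, Z. (2019). On the global convergence of imitation learning: A case for linear quadratic regulator. arXiv:1901.03674.
\bibitem[Guan et al.(2020)]{guan} Guan, Z., Xu, T., and Liang, Y. (2020). When will generative adversarial imitation learning algorithms attain global convergence. arXiv:2006.13506.
\bibitem[Ho and Ermon(2016)]{ho} Ho, J. and Ermon, S. (2016). Generative adversarial imitation learning. \emph{NeurIPS}.
\bibitem[Kakade and Langford(2002)]{kakade} Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. \emph{ICML}.
\bibitem[Li et al.(2021)]{li} Li, G., Wei, Y., Chi, Y., and Chen, Y. (2021). Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.
\bibitem[Liu et al.(2020)]{liu} Liu, Y., Zhang, K., Ba\c{s}ar, T., and Yin, W. (2020). An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. \emph{NeurIPS}.
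\bibitem[Martens and Grosse(2015)]{martens} Martens, J. and Grosse, R. (2015). Optimizing neural networks with Kronecker-factored approximate curvature. \emph{ICML}.
\bibitem[Mei et al.(2020)]{mei} Mei, J., Xiao, C., Dai, B., Li, L., Szepesv\'ari, C., and Schuurmans, D. (2020). Escaping the gravitational pull of softmax. \emph{NeurIPS}.
\bibitem[Shani et al.(2022)]{shani} Shani, L., Zahavy, T., and Mannor, S. (2022). Online apprenticeship learning. \emph{AAAI}.
\bibitem[Xu et al.(2020)]{xu} Xu, T., Wang, Z., and Liang, Y. (2020). Improving sample complexity bounds for (natural) actor-critic algorithms. arXiv:2004.12956.
\bibitem[Zhang et al.(2020)]{zhang} Zhang, J., Koppel, A., Bedi, A. S., Szepesv\'ari, C., and Wang, M. (2020). Variational policy gradient method for reinforcement learning with general utilities. \emph{NeurIPS}.
\bibitem[Zhou et al.(2026)]{zhou} Zhou, H., Li, S., Braverman, A., and Zhang, W. (2026). Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698.
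\end{thebibliography}

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Proof of Propositions \ref{p1} and \ref{p2}}

\begin{proof}[Proof of Proposition \ref{p1}]
The middle expression in \eqref{eq:smooth} equals $F(\pi',\alpha')-F(\pi',\alpha)$, so the left inequality follows from strong concavity. The same expression equals
\[
F(\pi,\alpha')-F(\pi,\alpha)-H\ip{\nu_{\pi'}-\nu_\pi}{r_{\alpha'}-r_\alpha}
\le-\tfrac\mu2\norm{\alpha'-\alpha}_2^2+HC_r\norm{\nu_{\pi'}-\nu_\pi}_1\norm{\alpha'-\alpha}_2.
\]
Maximizing over $\norm{\alpha'-\alpha}_2$ gives the right inequality.

The visitation distributions form a convex set. Apply the right inequality of \eqref{eq:smooth} to $\pi^*$ and a policy with visitation distribution $(1-x)\nu_{\pi^*}+x\nu_\pi$. Since $\pi^*$ minimizes $g$, we get $x(V(\pi,r^*)-V(\pi^*,r^*))\le2\ell x^2$. Letting $x\downarrow0$ proves the first inequality of \eqref{eq:sand}. The left inequality of \eqref{eq:smooth} for the pair $(\pi^*,\pi)$ now gives the second inequality of \eqref{eq:sand} and \eqref{eq:self}. For the pair $(\pi,\pi^*)$ it gives the third inequality of \eqref{eq:sand}.
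\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
The Fisher matrix is block diagonal, with block $d_{\pi_t}(s)(\mathrm{diag}(p)-pp^\top)$ at $s$. Thus \eqref{eq:alg} reads $p_a(w_a-\ip pw)+\lambda_sw_a=p_aA_a$, which is \eqref{eq:wA}. Summing over $a$ gives $\sum_aw_a=0$. Solving gives $w_a=\kappa_a(Q_a-x)$ for some scalar $x$, and the zero sum forces $x=\bar Q$. The three bounds follow because $\bar Q$ is an average of $Q$, $\kappa_a\in(0,1)$, and $\lambda_sw_a/p_a=(1-\kappa_a)(Q_a-\bar Q)$.

By \eqref{eq:wA}, $\ip{p'-p}Q=\ip{p'-p}w+\lambda_s\sum_a(p'_a/p_a-1)w_a$. Substituting $p'_a/p_a=e^{\eta_tw_a}/\ip p{e^{\eta_tw}}$ and using $\sum_aw_a=0$ gives \eqref{eq:imp}. For $\lambda=0$, \eqref{eq:wA} is immediate and the last term is absent.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}: Lower Bound}

\subsection{The Instance}
Let $c=10^{-22}/4$, $k=n-2$ and $L_0=\log(1/\lambda)\ge25$. Define
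\[
b=10^{-5}\rho,\qquad m=10^{-6}b,\qquad \delta=\frac{m\epsilon}{c\Phi}\le m,\qquad z=\min\Big\{\frac1\mu,\frac1b\Big\},\qquad \Gamma=\frac{m}{n\lambda\delta}=\frac{c\Phi}{n\lambda\epsilon}.
\]
Then $\Gamma\ge2$, $z\ge1$, and $\lambda\le b\le10^{-5}$, since $\lambda L_0\le10^{-5}$ and $\rho\le1$.

The expert is $(1-m,m,0,\dots,0)$. For $\tilde\alpha\in\Lambda=[-1,z\delta]$, set
\[
r_{\tilde\alpha}(1)=0,\qquad r_{\tilde\alpha}(2)=\tilde\alpha,\qquad r_{\tilde\alpha}(a)=b\tilde\alpha-zb^2\quad(a\ge3),\qquad \psi(\tilde\alpha)=\frac{H\tilde\alpha^2}{2z}.
\]
The assumptions hold with $R=C_r=1$, because $zb\le1$ and $H/z\ge\mu$. For a policy $p$, let $x=p_2$ and $y=\sum_{a\ge3}p_a$. Substituting $\tilde\alpha=z\alpha$ gives $g=Hz\,f(x,y)$, where
\begin{equation}\label{eq:f}
f(x,y)=b^2y+\max_{-1/z\le\alpha\le\delta}\big\{\alpha(m-x-by)-\alpha^2/2\big\}.
\end{equation}
Thus $f\ge b^2y\ge0$, and $f=0$ at the expert. Since $zm^2/4\ge c\Phi$, it suffices to prove
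\begin{equation}\label{eq:goal}
f(x_t,y_t)\ge\delta m/4\qquad\text{whenever }S_t\le\lambda\Gamma^{k+1}.
\end{equation}

The maximizer $\alpha$ in \eqref{eq:f} is $m-x-by$ clipped to $[-1/z,\delta]$. The direction in \eqref{eq:alg} is linear in the reward and ignores additive constants. We may therefore use the stepsizes $\hat\eta_t=z\eta_t$ and the direction \eqref{eq:w} with $\lambda_s=\lambda$ and
\[
Q=(0,\alpha,-\beta,\dots,-\beta),\qquad \beta=b^2-b\alpha.
\]
In this appendix $w$ denotes this rescaled direction, the subscripts $1,2,3$ denote actions, and the time index is dropped within a step. By symmetry all decoys have the same logit, so $y=kp_3$ and $\theta_1+\theta_2+k\theta_3=0$. Put $K=\kappa_1+\kappa_2+k\kappa_3$.

Let $t_0$ be the first time at which $y<1/4$. Initially $y=k/n\ge1/3$, so $t_0\ge1$.

\subsection{Supporting Lemmas}
The first lemma shows that action $2$ falls well below $\lambda$ before the decoys lose their mass.

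\begin{lemma}\label{l:phase1}
If $t_0<\infty$, then at time $t_0$ we have $\theta_1\ge\theta_3$, $1/8\le y/p_1\le3/5$, and $N:=\lambda p_1/x\ge100L_0$.
\end{lemma}
\begin{proof}
We show by induction that $x\le1/3$ and $\theta_1\ge\max\{\theta_2,\theta_3\}$ up to time $t_0$. Consider a step $t<t_0$ at which these hold. Since $y\ge1/4$ and $1/z\ge b$, we have $\alpha\le-b/8$, and hence $0<\beta\le9b|\alpha|$. As $\kappa_2\le\kappa_1$,
\[
0\le-\bar Q=\frac{\kappa_2|\alpha|+k\kappa_3\beta}{K}\le\frac{|\alpha|}2+\beta\le\frac34|\alpha|.
\]
So $w_1\ge0$ and $w_2\le-\kappa_2|\alpha|/4$. As $\kappa_3\le\kappa_1$, we also have
\begin{align}
0\le w_1-w_3=\kappa_3\beta+(\kappa_1-\kappa_3)|\bar Q|
&\le\kappa_3\beta+(1-\kappa_3)\Big(\beta+\frac{|\alpha|}{k\kappa_3}\Big)\nonumber\\
&=\beta+\frac{\lambda|\alpha|}{y}\le13b|\alpha|.\label{eq:slow}
\end{align}
Moreover,
\[
\log\frac{x_t}{x_{t+1}}\overset{(i)}\ge\hat\eta_t(\ip pw-w_2)\overset{(ii)}=\hat\eta_t\big((p_1-p_3)w_1+(1+p_3-p_2)|w_2|\big)\ge\frac{\hat\eta_t\kappa_2|\alpha|}6,
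\]
where $(i)$ is Jensen's inequality and $(ii)$ uses $\sum_aw_a=0$. This completes the induction.

The potential $P=\log(1/x)+\lambda/x$ is positive and convex in $\log(1/x)$, with derivative $1/\kappa_2$. Hence each step raises $P$ by at least $\hat\eta_t|\alpha|/6$. Comparing with \eqref{eq:slow} gives $P\ge(\theta_1-\theta_3)/(78b)$ at time $t_0$. At that time $p_1\ge5/12$, so $e^{\theta_1-\theta_3}=kp_1/y\ge5k/3\ge n^{2/5}$. Therefore
\[
500L_0\le\frac{2\log n}{5\cdot78\,b}\le P=L_0+\log\frac\lambda x+\frac\lambda x\le L_0+\frac{2\lambda}x,
\]
and $N\ge\frac5{12}\cdot249L_0\ge100L_0$. Also $y/p_1\le3/5$. Finally, $\hat\eta_t\,\mathrm{sp}(Q)=z\eta_t|\alpha|\le1/2$ in the last step, so $y_{t_0}\ge e^{-1/2}/4\ge1/8$.
\end{proof}

Lemma \ref{l:phase1} gives $N\ge\max\{2500,10^{-3}/b\}$. Hence $\chi:=2\delta/(b^2N)$ is at most $\delta/(500m)$, and
\begin{equation}\label{eq:small}
\chi\le\frac1{500},\qquad \chi n\lambda\Gamma\le\frac1{500},\qquad \frac{3\lambda}N\le\frac m4.
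\end{equation}
For $t\ge t_0$, let $v_t$ be the change in $\theta_1-\theta_3$ since time $t_0$, and let $u_t$ be the change in $\theta_2$. Call $t$ \emph{trapped} if
\[
0\le v_t\le(k+1)\log\Gamma\qquad\text{and}\qquad u_t\le1/2.
\]
The next lemma controls one step from a trapped time. Let $\sigma=k/(k+1)\in[1/2,1)$.

\begin{lemma}\label{l:phase2}
If $t$ is trapped, then $x_t\le m/4$, $0\le v_{t+1}-v_t\le1/2$, and
\begin{align}
e^{v_{t+1}}-e^{v_t}&\le\eta_t/(2\lambda),\label{eq:v}\\
u_{t+1}-u_t&\le(v_{t+1}-v_t)\Big[\Big(\frac6N+9\chi\Big)e^{-\sigma v_t}+48\chi\lambda e^{v_t/(k+1)}\Big].\label{eq:u}
\end{align}
\end{lemma}
\begin{proof}
\textbf{The current policy.} Since the logits sum to zero, $\theta_1-\theta_2$ has changed by $\sigma v-\frac{k+2}{k+1}u\ge\sigma v-3/4$ since time $t_0$. Thus $x\le x/p_1\le3\lambda e^{-\sigma v}/N\le m/4$. By Lemma \ref{l:phase1}, $e^{-v}/8\le y/p_1\le3e^{-v}/5$. Consequently $p_1\ge1/2$, $e^{-v}/16\le y\le e^{-v}$, and
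\begin{equation}\label{eq:kappa}
\kappa_1\ge\max\Big\{\frac12,\kappa_3\Big\},\qquad \kappa_2\le\frac{3e^{-\sigma v}}N,\qquad \frac1{k\kappa_3}=\frac1k+\frac\lambda y\le\frac1k+16\lambda e^v.
\end{equation}
Also $-by\le\alpha\le\delta$, so $b^2/2\le\beta\le2b^2$ and $\mathrm{sp}(Q)\le b$. In particular $v_{t+1}-v_t\le z\eta_tb\le1/2$. Expanding \eqref{eq:w} gives
\begin{align}
K(w_1-w_3)&=\kappa_3\beta\big((k+1)\kappa_1+\kappa_2\big)-(\kappa_1-\kappa_3)\kappa_2\alpha,\label{eq:w13}\\
Kw_2&=\kappa_2\big(\alpha(\kappa_1+k\kappa_3)+k\kappa_3\beta\big).\label{eq:w2}
\end{align}

\textbf{Lower-bounding the change in $v$.} By \eqref{eq:small}, \eqref{eq:kappa} and $e^{(1-\sigma)v}\le\Gamma$,
\[
\frac{\kappa_2\delta}{\kappa_3\beta}\le3\chi e^{-\sigma v}(1+16k\lambda e^v)\le3\chi(1+16n\lambda\Gamma)\le1.
\]
Hence \eqref{eq:w13} yields $K(w_1-w_3)\ge k\kappa_1\kappa_3\beta>0$.

\textbf{Upper-bounding the change in $v$.} By \eqref{eq:w13}, $k\kappa_3\le y/\lambda$ and $\lambda\le b$,
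\[
w_1-w_3\le(k+1)\kappa_3\beta+by\le\frac{5b^2y}\lambda\le\frac{5b^2e^{-v}}\lambda.
\]
Therefore $e^{v_{t+1}}-e^{v_t}\le2e^{v_t}(v_{t+1}-v_t)\le10zb^2\eta_t/\lambda$, which implies \eqref{eq:v}.

\textbf{Upper-bounding the change in $u$.} Combining \eqref{eq:w2} with the lower bound on $w_1-w_3$,
\[
\frac{w_2}{w_1-w_3}\le\kappa_2\Big[\frac\delta\beta\Big(\frac1{k\kappa_3}+\frac1{\kappa_1}\Big)+\frac1{\kappa_1}\Big]\le\frac{3e^{-\sigma v}}N\Big[\frac\delta\beta(3+16\lambda e^v)+2\Big].
\]
Since $\delta/(\beta N)\le\chi$, this gives \eqref{eq:u}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
For $t<t_0$ we have $f\ge b^2/4\ge\delta m/4$, which also settles the case $t_0=\infty$.

We claim that every $t\ge t_0$ with $S_t\le\lambda\Gamma^{k+1}$ is trapped. This is clear for $t_0$. Suppose that $t_0,\dots,t-1$ are trapped. Then $v_t\ge0$, and summing \eqref{eq:v} gives $e^{v_t}\le1+\Gamma^{k+1}/2\le\Gamma^{k+1}$. The increments of $v$ lie in $[0,1/2]$, so comparison with integrals gives
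\[
\sum_{i=t_0}^{t-1}(v_{i+1}-v_i)e^{-\sigma v_i}\le\frac{e^{1/2}}\sigma\le4,\qquad \sum_{i=t_0}^{t-1}(v_{i+1}-v_i)e^{v_i/(k+1)}\le(k+1)e^{v_t/(k+1)}\le n\Gamma.
\]
Summing \eqref{eq:u} and using \eqref{eq:small}, we obtain $u_t\le24/N+36\chi+48\chi n\lambda\Gamma<1/2$. This proves the claim.

At a trapped time $x\le m/4$. Taking $\alpha=\delta$ in \eqref{eq:f} then gives
\[
f\ge\delta(m-x-\delta/2)+b(b-\delta)y\ge\delta m/4,
\]
which is \eqref{eq:goal}. \qed

\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor}: Upper Bound}

\subsection{Supporting Lemmas}
We allow the damping $\lambda_t$ to depend on $t$. Define
\[
e_t=\norm{r_t-r^*}_\infty,\qquad I_t(s)=\ip{\pi_{t+1}(\cdot|s)-\pi_t(\cdot|s)}{Q_t(s,\cdot)},\qquad J_t(\xi)=V_\xi(\pi_{t+1},r_t)-V_\xi(\pi_t,r_t),
\]
and $W_T=\sum_{t<T}\eta_t\Delta_t$. The improvements $J_t$ do not telescope, because the reward moves. The first lemma compares them with improvements under the fixed reward $r^*$.

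\begin{lemma}\label{l:tel}
We have $\Delta_t-\Delta_{t+1}\ge J_t(\zeta)/2\ge0$, and $\sum_{t<T}\eta_tI_t(s)\le1/2+W_T/(2H)$ for every $s$.
\end{lemma}
\begin{proof}
Both terms in \eqref{eq:imp} are nonnegative. By \eqref{eq:pdl}, $J_t(\xi)=H\ip{d_{\pi_{t+1},\xi}}{I_t}$, so $J_t(s)\ge I_t(s)\ge0$. Write $\nu=\nu_{\pi_t,\xi}$, $\nu'=\nu_{\pi_{t+1},\xi}$ and $k_t(s)=\KL(\pi_{t+1}(\cdot|s)\|\pi_t(\cdot|s))$. Then
\begin{equation}\label{eq:pinsker}
\tfrac12\norm{\nu'-\nu}_1^2\overset{(i)}\le\KL(\nu'\|\nu)\overset{(ii)}\le(1-\gamma)\sum_{h\ge0}\gamma^h\sum_{i\le h}\E_{\pi_{t+1}}[k_t(s_i)]=H\ip{d_{\pi_{t+1},\xi}}{k_t}\overset{(iii)}\le\eta_tJ_t(\xi),
\end{equation}
where $(i)$ is Pinsker's inequality, $(ii)$ uses joint convexity, data processing and the chain rule for trajectories up to time $h$, and $(iii)$ follows from \eqref{eq:imp}. With $\xi=\zeta$, \eqref{eq:smooth} now gives $\Delta_{t+1}-\Delta_t\le-(1-\ell\eta_t)J_t(\zeta)$, which proves the first claim.

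Let $J^*_t(s)=V_s(\pi_{t+1},r^*)-V_s(\pi_t,r^*)$. By \eqref{eq:pinsker} and Young's inequality,
\[
J_t(s)\le J_t^*(s)+He_t\sqrt{2\eta_tJ_t(s)}\le J_t^*(s)+\tfrac12J_t(s)+\eta_tH^2e_t^2.
\]
By \eqref{eq:self}, $J_t(s)\le2J_t^*(s)+4\ell\eta_t\Delta_t$. The terms $J_t^*(s)$ telescope to at most $2HR$. Thus $\sum_{t<T}\eta_tI_t(s)\le\bar\eta(4HR+4\ell W_T)$, and the second claim follows from the definition of $\bar\eta$.
\end{proof}

Let $\underline\pi_t$ be the minimum of $\pi_t(a|s)$ over the pairs with $\pi^*(a|s)>0$. Define the accumulated damping error
\[
\mathcal E_T=2HR\sum_{t<T}\frac{\eta_t\tilde\lambda_t}{\underline\pi_t},\qquad \tilde\lambda_t=\frac{H\lambda_t}{\zeta_{\min}},
\]
with $\tilde\lambda_t=0$ if $\lambda_t=0$.

\begin{lemma}\label{l:key}
If $\mathcal E_T\le1$, then $W_T\le D$. If moreover $\zeta_{\min}>0$, then $\underline\pi_T\ge e^{-\Psi(S_T)}$.
\end{lemma}
\begin{proof}
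Fix $(s,a)$ with $\pi^*(a|s)>0$. In the notation of Proposition \ref{p2},
\[
\log\frac{p'_a}{p_a}=\eta_t(w_a-\ip pw)-\KL(p\|p')\overset{(i)}\ge\eta_tA_t(s,a)-\frac{2HR\eta_t\tilde\lambda_t}{\underline\pi_t}-\eta_tI_t(s),
\]
where $(i)$ follows from \eqref{eq:wA}, \eqref{eq:imp}, $|w_a|\le2HR$ and $d_{\pi_t}(s)\ge\zeta_{\min}/H$. Summing over $t$ and applying Lemma \ref{l:tel},
\begin{equation}\label{eq:log}
\sum_{t<T}\eta_tA_t(s,a)\le\log\pi_T(a|s)+B,\qquad B:=\log n+\frac32+\frac{W_T}{2H}.
\end{equation}
Drop the nonpositive logarithm and average under $\nu_{\pi^*,\xi}$. By \eqref{eq:pdl}, for every $\xi$,
\begin{equation}\label{eq:regret}
\sum_{t<T}\eta_t\mathcal R_t(\xi)\le HB,\qquad \mathcal R_t(\xi):=V_\xi(\pi^*,r_t)-V_\xi(\pi_t,r_t).
\end{equation}
By \eqref{eq:sand}, $W_T\le HB=D/2+W_T/2$. Hence $W_T\le D$ and $HB\le D$.

Now let $\zeta_{\min}>0$. By \eqref{eq:sand}, $\pi^*$ is optimal for $r^*$ from $\zeta$, hence from every state. Thus $Q^{\pi^*}_{r^*}(s,a)=V_s(\pi^*,r^*)\ge V_s(\pi_t,r^*)$. Replacing $r^*$ by $r_t$ changes each side by at most $He_t$, so
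\[
A_t(s,a)=Q^{\pi^*}_{r_t}(s,a)-V_s(\pi_t,r_t)-\gamma\mathcal R_t(\mathsf P(\cdot|s,a))\ge-2He_t-\gamma\mathcal R_t(\mathsf P(\cdot|s,a)).
\]
Substituting into \eqref{eq:log} and using \eqref{eq:regret} gives $-\log\pi_T(a|s)\le2D+2H\sum_{t<T}\eta_te_t$. The last term is at most $4HRS_T$. By \eqref{eq:self} and the Cauchy--Schwarz inequality, it is also at most $\sqrt{8\ell DS_T}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
By Lemma \ref{l:tel}, $\Delta_t$ is nonincreasing, so $\Delta_T\le W_T/S_T$. If $\lambda=0$, then $\mathcal E_T=0$ and Lemma \ref{l:key} applies. Otherwise, induction on $T$ with Lemma \ref{l:key} shows that $\mathcal E_T\le1$, and hence $W_T\le D$, as long as
\begin{equation}\label{eq:cond}
2HR\sum_{t<T}\eta_t\tilde\lambda_te^{\Psi(S_t)}\le1.
\end{equation}
The schedule in (b) satisfies \eqref{eq:cond} for all $T$, because $\sum_t\eta_t(1+S_{t+1})^{-2}\le1$. This proves (b).

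In (a) we have $\tilde\lambda_t=e^{-L}$. We claim that for every $S^\circ>0$,
\begin{equation}\label{eq:master}
2HRS^\circ e^{\Psi(S^\circ)-L}\le1\quad\Longrightarrow\quad\Delta_T\le\frac D{S_T}+\frac{2D}{S^\circ}.
\end{equation}
If $S_T\le S^\circ$, then \eqref{eq:cond} holds. Otherwise choose $t<T$ with $S_t\le S^\circ<S_{t+1}$. Then $W_t\le D$, and $\Delta_t\le2HR$ by \eqref{eq:sand}. Hence $S^\circ\Delta_T\le W_{t+1}\le D+2HR\bar\eta\le2D$, which proves \eqref{eq:master}.

If $L<8D$, then (a) follows from $\Delta_T\le2HR$. If $L\ge8D$, then each of the choices
\[
S^\circ=\frac L{16HR}\qquad\text{and}\qquad S^\circ=\min\Big\{\frac{L^2}{128\ell D},\ \frac{e^{L/2}}{2HR}\Big\}
\]
satisfies $\Psi(S^\circ)\le L/2$ and $2HRS^\circ\le e^{L/2}$. Applying \eqref{eq:master} to both, and using $e^{-L/2}\le3/L^2$, proves (a). \qed

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}
Here $H=2$, $\ell=4/\mu$, $\bar\eta\ge\mu/80$, $D=\mathcal O(\log n)$ and $L\ge\frac12\log(1/\lambda)$. Theorem \ref{thm:upper}(a) gives the upper bound, and Theorem \ref{thm:lower} gives $\sup\Delta_T\ge c\Phi$.

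For the remaining term, take one state, an expert that plays action $1$, $\Lambda=[-1,1]$ and $\psi(\alpha)=\alpha^2/2$. Let the reward be $(0,-x,\dots,-x)$ for every $\alpha$, where $x=\log(n-1)/S_T\le1$. For any $\lambda\ge0$, each difference of logits changes by at most $\eta_tx$ in step $t$. Hence $\pi_T(1)\le1/2$ and $\Delta_T\ge x\ge\log n/(2S_T)$. \qed

\section{Proof of Theorem \ref{thm:long}: Length of the Plateau}

\subsection{Supporting Lemma}
Write $p_t,p^*$ for $\pi_t,\pi^*$. Let $h_t=\Delta_t/H$, so that $\epsilon/H\le h_t\le2R$ for $t\le T$. We change variables and time by setting
\[
u_{t,a}=e^{-\theta_{t,a}},\qquad Z_t=\sum_ae^{\theta_{t,a}},\qquad \omega_t=\frac{\eta_t}{\lambda Z_t},\qquad \tau_t=\sum_{i<t}\omega_i.
\]
Let $j_t$ be an action with the largest logit at time $t$. The logits sum to zero, so
\begin{equation}\label{eq:Z}
1\le Z_t\le n\prod_{a\ne j_t}u_{t,a},\qquad S_T=\lambda\sum_{t<T}\omega_tZ_t.
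\end{equation}

\begin{lemma}\label{l:clock}
Let $M=1+18\lambda^{-2}\log(2HR/\epsilon)$. For $t\le T$ and every $a$, we have $u_{t,a}\le1+3R\tau_t$ and
\begin{gather}
|u_{t+1,a}-u_{t,a}+\omega_tA_{t,a}|\le3\omega_t\norm{w_t}_2,\label{eq:c1}\\
\textstyle\sum_{i<T}\eta_i\norm{w_i}_2^2/h_i\le4\lambda^{-1}\log(2HR/\epsilon),\label{eq:c2}\\
\textstyle\ip{p^*}{u_t}+\frac12\sum_{i<t}\omega_ih_i\le M.\label{eq:c3}
\end{gather}
\end{lemma}
\begin{proof}
With one state, $\mathrm{sp}(Q_t)\le2R$ and $2R\eta_t\le1/4$. By \eqref{eq:wA},
\[
\eta_tu_{t,a}w_{t,a}=\omega_t\lambda w_{t,a}/p_{t,a}=\omega_t(A_{t,a}-w_{t,a}+\ip{p_t}{w_t}),
\]
and this is at most $2R\omega_t$ in absolute value. Expand $u_{t+1,a}=u_{t,a}e^{-\eta_tw_{t,a}}$ using $|e^{-x}-1+x|\le x^2$ for $|x|\le1/4$. This gives \eqref{eq:c1} and $|u_{t+1,a}-u_{t,a}|\le3R\omega_t$.

The last term of \eqref{eq:imp} is at least $\lambda\eta_t\norm{w_t}_2^2/2$, so Lemma \ref{l:tel} gives $h_t-h_{t+1}\ge\lambda\eta_t\norm{w_t}_2^2/4$. Divide by $h_t$, use $1-h_{t+1}/h_t\le\log(h_t/h_{t+1})$, and sum to obtain \eqref{eq:c2}.

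Finally, average \eqref{eq:c1} under $p^*$. By \eqref{eq:sand}, $\ip{p^*}{A_t}\ge h_t$. Also $3\norm{w_t}_2\le h_t/2+9\norm{w_t}_2^2/(2h_t)$ and $\omega_t\le\eta_t/\lambda$. Summing and applying \eqref{eq:c2} gives \eqref{eq:c3}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:long}}
By \eqref{eq:c3}, $\tau_T\le2HM/\epsilon$. By \eqref{eq:Z}, $S_T\le n\lambda\tau_T(1+3R\tau_T)^{n-1}$. This proves the first bound.

For the second bound, let $\lesssim$ hide a factor $C\log^C(e/\epsilon)$, where $C$ depends only on $(n,\lambda,\gamma,R,\ell)$. Then $\tau_T\lesssim1/\epsilon$ and $u_{t,a}\lesssim1/\epsilon$. Since $\norm{w_t}_2\le h_t+\norm{w_t}_2^2/h_t$, Lemma \ref{l:clock} also gives
\begin{equation}\label{eq:sums}
\textstyle\sum_{t<T}\omega_t(h_t+\norm{w_t}_2)\lesssim1.
\end{equation}
Let $G_a=\max_{a'}r^*(a')-r^*(a)$. By Proposition \ref{p1}, $G$ vanishes on the support of $p^*$, $\ip{p_t}G\le h_t$, and $e_t^2\lesssim h_t$. Thus $|A_{t,a}+G_a|\le h_t+2e_t$. Summing \eqref{eq:c1} and using \eqref{eq:sums} and the Cauchy--Schwarz inequality,
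\begin{equation}\label{eq:lin}
|u_{t,a}-G_a\tau_t|\lesssim1+\sqrt{\tau_t}.
\end{equation}

Label the actions so that $p^*_1\ge p^*_2$ are the two largest entries of $p^*$ and $G_3=\min_{a\ge3}G_a$. By \eqref{eq:Z}, the steps with $Z_t\lesssim\epsilon^{-(n-2)}$ contribute $\lesssim\epsilon^{-(n-1)}$ to $S_T$. Since $p_1^*\ge1/n$, \eqref{eq:c3} gives $u_{t,1}\lesssim1$, so these include all steps with $j_t\ne1$. They also include all steps with $j_t=1$ and $u_{t,2}u_{t,3}\lesssim1/\epsilon$. We treat the steps with $j_t=1$ in three cases.

\textbf{Case 1: $p_2^*=0$.} Then $p^*_1=1$ and $p_{t,1}\ge1/n$. By \eqref{eq:sand} and \eqref{eq:wA}, $h_t\le A_{t,1}\le(2+n\lambda)\norm{w_t}_2$. By \eqref{eq:c2}, the sum of $\eta_th_t$ over these steps is $\lesssim1$, so they contribute $\lesssim1/\epsilon$ to $S_T$.

\textbf{Case 2: $p_2^*>0$ and $G_3\le\sqrt\epsilon$.} Then $G_2=0$, and \eqref{eq:lin} gives $u_{t,2},u_{t,3}\lesssim\epsilon^{-1/2}$.

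\textbf{Case 3: $p_2^*>0$ and $G_3>\sqrt\epsilon$.} By \eqref{eq:lin}, $u_{t,3}\lesssim G_3/\epsilon$, so it suffices to show $u_{t,2}\lesssim1/G_3$ for all $t\le T$. Now $p^*$ is supported on $\{1,2\}$. Let $r^\circ$ be the best-response reward to the policy that always plays action $1$. Applying \eqref{eq:sand} to this policy gives $r^\circ(2)\ge r^\circ(1)$. By \eqref{eq:smooth}, $\norm{r_t-r^\circ}_\infty\le2\ell(1-p_{t,1})/H$. Hence
\begin{equation}\label{eq:edge}
-A_{t,2}\lesssim1-p_{t,1}\le p_{t,2}+h_t/G_3.
\end{equation}
By \eqref{eq:lin} and $G_3\le2R$, there is $\tau^\circ$ with $1\le\tau^\circ\lesssim G_3^{-2}$ such that $u_{t,a}\ge G_3\tau_t/2\ge1$ for all $a\ge3$ whenever $\tau_t\ge\tau^\circ$. Call $t$ \emph{late} if $\tau_t\ge\tau^\circ$ and $u_{t,2}\ge1$.

If $t$ is not late, then $u_{t+1,2}\le e^{1/4}u_{t,2}\lesssim1/G_3$ by \eqref{eq:lin}. If $t$ is late, then $\prod_au_{t,a}=1$ gives
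\[
p_{t,2}\le\frac{u_{t,1}}{u_{t,2}}=\frac1{u_{t,2}^2\prod_{a\ge3}u_{t,a}}\le\frac2{G_3\tau_t}.
\]
By \eqref{eq:c1}, \eqref{eq:sums} and \eqref{eq:edge}, the positive increments of $u_{t,2}$ over all late steps sum to
\[
\lesssim\frac1{G_3}\Big(1+\sum_{t<T:\,\tau_t\ge1}\frac{\omega_t}{\tau_t}\Big)\overset{(i)}\lesssim\frac1{G_3},
\]
where $(i)$ follows from $\omega_t/\tau_t\le(1+\bar\eta/\lambda)\log(\tau_{t+1}/\tau_t)$ for $\tau_t\ge1$. Thus $u_{t,2}\lesssim1/G_3$ for all $t\le T$, which completes the proof. \qed

\end{document}
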